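\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,paralist,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\C{\mathbf{C}}\def\bE{\mathbf{E}}
\def\G{\mathbf{G}}\def\bH{\mathbf{H}}\def\I{\mathbf{I}}\def\M{\mathbf{M}}
\def\N{\mathbf{N}}\def\P{\mathbf{P}}\def\Q{\mathbf{Q}}\def\bR{\mathbf{R}}
\def\S{\mathbf{S}}\def\U{\mathbf{U}}\def\V{\mathbf{V}}\def\W{\mathbf{W}}
\def\X{\mathbf{X}}\def\Y{\mathbf{Y}}\def\Z{\mathbf{Z}}
\def\a{\mathbf{a}}\def\b{\mathbf{b}}\def\c{\mathbf{c}}\def\e{\mathbf{e}}
\def\u{\mathbf{u}}\def\bv{\mathbf{v}}\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\Pr{\mathbb{P}}
\def\Tr{\mathrm{Tr}}\def\nnz{\mathrm{nnz}}\def\tO{\widetilde{O}}

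\begin{document}
\title{Online Sketching Hashing in Input-Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\IEEEtitleabstractindextext{%
\begin{abstract}
Online sketching hashing learns hash functions from an $\ell\times d$ sketch of a data stream $\A\in\R^{n\times d}$. The FROSH algorithm of Chen et al.\ builds this sketch in $\tO(nd+n\ell^2+d\ell^2)$ time, but its error bound reaches that of Frequent Directions (FD) only on long streams of evenly distributed norm. The fastest known algorithms with the accuracy and memory of FD, due to Huang, pay an additive $\tO(d\ell^3)$ term. We present Cascaded Online Sketching Hashing (COSH). For a chosen rank $k\geq0$, it uses one pass, $O(d\ell)$ memory and $O((k+1)\nnz(\A)+n)+\tO(d\ell^2)$ time. With high probability it meets the rank-$k$ error bound of FD within a factor $1+\epsilon$, on every centered prefix of an arbitrary stream. We extend the guarantee to distributed data. We also prove that, for algorithms which form their sketch by row operations, neither term of the cost can be improved by more than logarithmic factors.
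\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\begin{table}[htp]
\centering\caption{Notations.\label{tab:notation}}
\begin{tabular}{ll}
\toprule
{\bf Notation} & {\bf Meaning}\\\midrule
$\a^i$, $\A_{[t]}$ & Row $i$ of $\A$, and the matrix of its first $t$ rows\\
$\overline{\X}$ & $\X$ with its row mean subtracted from every row\\
$[\X;\Y]$, $[\X,\Y]$ & Vertical and horizontal concatenation\\
$\nnz(\X)$, $\sigma_i(\X)$ & Number of nonzero entries, and $i$-th largest singular value\\
$\Delta_k(\X)$ & The rank-$k$ tail $\sum_{i>k}\sigma_i^2(\X)$; we call $\Delta_0(\X)=\|\X\|_F^2$ the mass of $\X$\\
$\|\x\|$, $\|\X\|_2$, $\preceq$ & Euclidean norm, spectral norm, and positive semi-definite order\\
$\tO(\cdot)$ & A bound up to logarithmic factors\\
\bottomrule
\end{tabular}
\end{table}

\section{Introduction}
\IEEEPARstart{H}{ashing} replaces high-dimensional points by short binary codes on which nearest neighbor search is cheap. Good unsupervised codes can be obtained from the principal directions of the data~\cite{itq}. When the data arrive as a stream, Online Sketching Hashing (OSH)~\cite{osh} reads these directions from a Frequent Directions (FD) sketch~\cite{liberty,glpw} with $\ell$ rows. This needs $O(d\ell)$ memory and $O(nd\ell)$ time for $n$ points in dimension $d$. Chen, Yang, Zhao, King and Lyu~\cite{frosh} accelerate OSH by applying a randomized Hadamard compression before FD. Their algorithm is called FROSH.

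Three difficulties remain. First, the error bound of FROSH has an extra term, which falls to the level of FD only when $n$ is at least of order $d\ell^2$. The bound also assumes that all blocks of the stream have comparable norm, and it scales with the whole mass of the data, whereas that of FD scales with the tail. Second, the algorithms of Huang~\cite{huang}, which do retain the accuracy of FD, cost an additive $\tO(d\ell^3)$. Their bounds give no gain over FD when $n\leq\ell^2$. Third, centering destroys sparsity, and the existing sparse variants of FD~\cite{sfd,huang} charge every row a polynomial in $\ell$ or in the target rank, however few nonzero entries it has.

We remove these difficulties with Cascaded Online Sketching Hashing (COSH). Our contributions are as follows:
\begin{compactitem}
\item First, we design Cascaded Frequent Directions (CFD), a sketch in $O(d\ell)$ memory whose additive cost is $\tO(d\ell^2)$. Up to logarithmic factors, this is the cost of a single SVD of the output.
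\item Second, we implement CFD so that all remaining work, centering included, is $O((k+1)\nnz(\A)+n)$. This term has no logarithmic factor.
\item Third, we prove that COSH meets the rank-$k$ bound of FD within a factor $1+\epsilon$ at all times. Nothing is assumed about the stream, and neither its length nor its norm is known in advance. The same accuracy holds for any partition of the data among several machines.
\item Fourth, we prove unconditional lower bounds on the number of row operations, which match both terms up to logarithmic factors.
\end{compactitem}

Section~\ref{sec:problem} states the problem and discusses earlier work. Section~\ref{sec:proposal} describes the algorithms and their guarantees. Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:conclusion} concludes.

\section{Problem Definition and Related Work}\label{sec:problem}
\subsection{Notations and Problem Definition}
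Table~\ref{tab:notation} lists our notations. The rows of a fixed matrix $\A\in\R^{n\times d}$ arrive one at a time, as lists of nonzero entries. The $r$-bit code of a point $\a$ is $\mathrm{sgn}((\a-\pmb\mu)\W)$, where $\pmb\mu$ is the row mean and $\W\in\R^{d\times r}$ is meant to solve
\begin{equation}\label{eq:pca}
\max_{\W^T\W=\I_r}\Tr(\W^T\overline{\A}^T\overline{\A}\W).
\end{equation}
Sketching methods solve Eq.~(\ref{eq:pca}) with a matrix $\B\in\R^{\ell\times d}$ in place of $\overline{\A}$. The two objectives differ by at most $r\|\overline{\A}^T\overline{\A}-\B^T\B\|_2$ at every feasible $\W$. As in~\cite{osh,frosh}, our task is therefore to make this covariance error small.

We count exact arithmetic operations and memory words, and a biased coin costs $O(1)$. Following the usual convention for FD, the SVD of an $m\times d$ matrix costs $O(dm^2)$. No bound in this paper uses fast matrix multiplication.

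\subsection{Online Sketching Hashing and Fast Frequent Directions}
Table~\ref{tab:compare} collects the closest results. The main theorem of~\cite{frosh} cuts the stream into $p=\Theta(n/d)$ blocks of comparable mass, and its error contains
\[
\Gamma=\sqrt{\frac{d}{\ell p^2}}+\sqrt{\frac{1+\sqrt{d/\ell}}{p}}.
\]
The best earlier running times that we know of are Huang's~\cite{huang}. His method extracts a part of rank $O(k)$, samples $\tO(\ell^2)$ rows of the residual, and passes them to FD at a cost of $O(d\ell)$ each. He also reduces matrix multiplication to sketching, which accounts for the leading term of his bound but not for $d\ell^3$. More recently, AeroSketch~\cite{aero} has brought the cost of sliding-window, persistent and distributed sketching down to $\tO(d\ell)$ per row, essentially that of FD.

\begin{table}[htp]
\centering\caption{One-pass sketches in $O(d\ell)$ memory, for $k\leq\ell/2$. Errors are given up to constant factors.\label{tab:compare}}
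\begin{tabular}{lll}
\toprule
{\bf Algorithm}&{\bf Covariance error}&{\bf Time}\\\midrule
FD, OSH~\cite{glpw,osh}&$\Delta_k/\ell$&$O(nd\ell)$\\
Sparse FD~\cite{sfd}&$\Delta_k/\ell$&$\tO(\ell\,\nnz(\A)+n\ell^2)$\\
FROSH~\cite{frosh}&$\tO(1/\ell+\Gamma)\Delta_0$&$\tO(nd+n\ell^2+d\ell^2)$\\
Huang, dense~\cite{huang}&$\Delta_k/\ell$&$O((k+1)nd)+\tO(d\ell^3)$\\
Huang, sparse~\cite{huang}&$\Delta_k/\ell$&$\tO((k+1)\nnz(\A)+n\,\mathrm{poly}(k)+d\ell^3)$\\
{\bf COSH}&$\Delta_k/\ell$&$O((k+1)\nnz(\A)+n)+\tO(d\ell^2)$\\
\bottomrule
\end{tabular}
\end{table}

We build on several existing ideas. The split into a low-rank part and a sampled residual is from~\cite{huang}, and exact storage of the cross terms of such a split also appears in~\cite{aero}. Sampling singular directions is due to Huang, Lin, Zhang and Zhang~\cite{svs}, who use it to save communication. Geometrically growing buffers whose unbiased errors cancel are used for quantiles by Karnin, Lang and Liberty~\cite{kll}, and our buffer schedule is essentially that of the Compress procedure of Shetty, Dwivedi and Mackey~\cite{compress}. Online sampling by residual norm is due to Bhaskara et al.~\cite{blvz}, and determinant potentials for online sampling appear in~\cite{cmp}. To our knowledge, the new ingredients are the cascade of singular-direction samplers, the logarithmic shrinkage that keeps the sampled subspace at dimension $O(k)$, the implicit handling of residuals inside the cascade, and the lower bound on the additive term.

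\section{Our Proposal}\label{sec:proposal}
\subsection{Motivation and COSH}
FD spends $O(d\ell)$ time on a row, so a budget of $\tO(d\ell^2)$ lets it see only $\tO(\ell)$ rows. Independent sampling needs about $\ell^2$ rows to reach relative error $1/\ell$. We close this gap by halving the number of rows $O(\log\ell)$ times. Before each halving we orthogonalize the rows in groups, because the sampling variances of orthogonal rows do not add up in spectral norm. Each halving doubles the mass of a row, and we compensate by doubling the group size. Every level then has the same variance and the same cost.

COSH is given in Algo.~\ref{alg:cosh}. It relies on CFD, which returns on request a \emph{snapshot} $(\P,\N)$ with $\P^T\P-\N^T\N\approx\A_{[t]}^T\A_{[t]}$.

\begin{algorithm}[htbp]
\caption{Cascaded Online Sketching Hashing (COSH)}\label{alg:cosh}
\begin{algorithmic}[1]
\REQUIRE Sketch size $2\leq\ell<d$, bits $r\leq\ell$, rank $0\leq k<\ell$, $\epsilon\in(0,1]$, $\delta\in(0,1)$
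\STATE Let $K=k+1$, let $q$ be the least power of two with $q\geq900\ell/\epsilon$, and let $\u=\mathbf0$
\FOR{$t=1,2,\ldots$}
\STATE Pass $\a^t$ to CFD$(K,q,\delta)$ and add it to $\u$
\IF{hash functions are requested}
\STATE Take a snapshot $(\P,\N)$
\STATE\label{step:G} Let $\widehat{\G}=\P^T\P-\N^T\N-\u^T\u/t$, kept in factored form
\STATE Form $\B_t\in\R^{\ell\times d}$ from the rows $\sqrt{\theta}\,\bv^T$, where $(\theta,\bv)$ runs over the $\ell$ largest positive eigenvalues of $\widehat{\G}$ and their unit eigenvectors; pad with zero rows if there are fewer
\STATE\label{step:W} Output the $r$ leading right singular vectors of $\B_t$ as $\W$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Two features of Algo.~\ref{alg:cosh} deserve comment:
\begin{compactitem}
\item The rows are never centered. The mean is a rank-one perturbation, so raising the rank parameter from $k$ to $k+1$ allows it to be subtracted at the end.
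\item A request costs $O(dq^2)$, since $\widehat{\G}$ can be diagonalized within the span of $O(q)$ known vectors.
\end{compactitem}
\end{remark}

\subsection{Cascaded Frequent Directions}
CFD has parameters $K\geq1$, $q=2^L\geq2K$ and $\delta$. It maintains two FD sketches $\P$ and $\N$ with parameter $q$ (see Theorem~\ref{thm:fd}), and it divides the stream into \emph{phases}. A phase has a \emph{budget} $T>0$ and a \emph{range} $g\geq2$, which determine
\begin{equation}\label{eq:param}
\gamma=\ln\frac{12dqg^2}{\delta},\qquad s=5q^2L\gamma,\qquad \tau_h=\frac{2^hT}{s},\qquad J=32K\gamma,\qquad\lambda=\frac{T}{J+1}.
\end{equation}

{\bf The cascade.} A phase owns buffers $\Z_0,\ldots,\Z_L$, which are operated by Algo.~\ref{alg:push}. A row pushed to level $L+1$ is \emph{emitted}, that is, inserted into $\P$.

\begin{algorithm}[htbp]
\caption{Push$(h,\x)$, for $0\leq h\leq L$}\label{alg:push}
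\begin{algorithmic}[1]
\STATE Append $\x$ to $\Z_h$
\IF{$\Z_h$ has $2^h$ rows}
\STATE Find an orthogonal $\U$ such that $\Z=\U^T\Z_h$ has orthogonal rows, and empty $\Z_h$ \quad\# a \emph{flush}
\FOR{each nonzero row $\z$ of $\Z$}
\STATE With probability $p=\min\{1,\|\z\|^2/\tau_h\}$, call Push$(h+1,\z/\sqrt p)$
\ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

{\bf The tracker.} A phase also owns a matrix $\S$ of at most $4K$ linearly independent rows, and a matrix $\V$ whose columns are an orthonormal basis of the row space of $\S$. The cascade receives only the \emph{residual} $\e=\a-\a\V\V^T$ of a row $\a$. An \emph{epoch} is an interval during which $\V$ changes only by gaining columns. Its \emph{head} is
\[
\bH=\sum_{\a\text{ in the epoch}}(\a^T\a-\e^T\e).
\]
Section~\ref{sec:impl} shows that $\bH$ has rank at most $8K$ and can be maintained exactly.

To \emph{close an epoch}, we diagonalize $\bH$. For each nonzero eigenvalue $\theta$ with unit eigenvector $\bv$, we insert $\sqrt{|\theta|}\,\bv^T$ into $\P$ if $\theta>0$ and into $\N$ otherwise. To \emph{close a phase}, we close its current epoch and insert all buffered rows into $\P$. A phase \emph{opens} with empty $\S$, $\V$ and buffers, and with a counter $\pi=0$. Algo.~\ref{alg:cfd} puts these parts together. All coins are independent, and decompositions are chosen by a fixed rule. A snapshot is obtained by copying the state and closing the current epoch or phase on the copy.

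\begin{algorithm}[htbp]
\caption{Cascaded Frequent Directions: CFD$(K,q,\delta)$}\label{alg:cfd}
\begin{algorithmic}[1]
\STATE\label{step:start} Run an initial epoch, starting from an empty $\V$, in which every row outside the span of $\V$ extends $\V$, so that all residuals are zero. Close it once $2K$ rows have extended $\V$. Let $\S_0$ consist of these rows, and let $\eta=\Delta_K(\S_0)$
\FOR{each later row $\a=\a^t$}
\IF{no phase is open or $\|\A_{[t]}\|_F^2>g\eta$}
\STATE Close the open phase, if any. Let $g$ be the least number $2^{2^i}$, $i\geq0$, with $\|\A_{[t]}\|_F^2\leq g\eta$
\STATE\label{step:reset} Open a phase with budget $\eta/g$ and range $g$
\ENDIF
\STATE\label{step:first} Let $\rho=\|\a\|^2-\|\a\V\|^2$ and $p=\min\{1,\rho/\lambda\}$, and add $p$ to $\pi$
\STATE With probability $p$, \emph{select} $\a$: append $\a/\sqrt{p\lambda}$ to $\S$ and the column $(\a-\a\V\V^T)^T/\sqrt\rho$ to $\V$
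\STATE With the current $\V$, update the head and call Push$(0,\a-\a\V\V^T)$
\IF{$\S$ has $4K$ rows}
\STATE Close the epoch, and compute the singular values $\sigma_j$ and right singular vectors $\bv_j$ of $\S$
\STATE\label{step:shrink} Replace $\S$ by the rows $\sqrt{(\sigma_j^2-\sigma_{2K}^2)/(1+\sigma_{2K}^2)}\;\bv_j^T$ with $\sigma_j>\sigma_{2K}$, and $\V$ by these $\bv_j$
\ENDIF\label{step:last}
\IF{$\pi\geq J$}
\STATE Declare the phase \emph{full}, close it, and open one with budget $2T$ and range $g$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The steps of Algo.~\ref{alg:cfd} serve the following purposes:
\begin{compactitem}
\item The counter $\pi$ keeps the residual mass of a phase below $T$. A phase is unlikely to become full unless the tail of its rows is $\Omega(T)$, so the budgets sum to $O(\Delta_K(\A))$.
\item Step~\ref{step:shrink} applies the shrinkage of FD to the logarithms of the eigenvalues of $\I+\S^T\S$. A selected row can receive a very large weight, but it then harms the analysis only through the logarithm of that weight. This is what gives an exponential tail bound.
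\item The range $g$ removes the need to know the norm of the stream beforehand.
\end{compactitem}
\end{remark}

\subsection{Sparsity-preserving Implementation of CFD}\label{sec:impl}
Forming a residual costs $O(dK)$. This is too much even for the $O(s)$ rows that survive level $0$, so both heads and residuals are kept implicitly.

{\bf Heads.} Let $\c^i=\a^i\V$, where $\V$ is the basis used for the residual of row $i$, and pad $\c^i$ with zeros when $\V$ grows. During an epoch we maintain $\Y=\sum_i(\a^i)^T\c^i$, at a cost of $O(K\nnz(\a^i)+1)$ per row. Since $\e^i=\a^i-\c^i\V^T$,
\begin{equation}\label{eq:head}
\bH=\Y\V^T+\V\Y^T-\V\G\V^T,\qquad\text{where }\G=\sum_i(\c^i)^T\c^i.
\end{equation}
The matrix $\G$ need not be maintained. If $j\leq j'$ and $c^i_{j'}\neq0$, then column $\bv_j$ was already present for row $i$, so $c^i_j=\a^i\bv_j$. Hence $G_{jj'}=(\V^T\Y)_{jj'}$ for $j\leq j'$, and symmetry gives the other entries. The range of $\bH$ lies in the column space of $[\V,\Y]$, so $\bH$ can be diagonalized in $O(dK^2)$ time.

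{\bf Residuals.} The coin at level $0$ needs only $\|\e\|^2$, which is $0$ for a selected row and $\rho$ otherwise. At higher levels we store a row $\x$ as a triple $(\y,\c,\y\V)$ with $\x=\y-\c\V^T$. A surviving residual starts as $(\a,\a\V,\a\V)$. Linear combinations act componentwise on triples, and
\[
\x\x'^T=\y\y'^T-\c(\y'\V)^T-(\y\V)\c'^T+\c\c'^T.
\]
Both operations take $O(d)$ time.

\begin{remark}\label{rem:cost}
The buffers hold fewer than $2q$ rows. For $q=O(d)$, the memory is therefore $O(dq)$, and the costs are as follows:
\begin{compactitem}
\item A flush at level $h\geq1$ takes $O(4^hd)$: we form $\Z_h\Z_h^T$, obtain $\U$ from its eigenvectors, and apply $\U^T$.
\item An emitted row is made explicit and inserted into $\P$ in amortized time $O(dq)$.
\item A selection takes $O(dq)$: we form the new column $\bv$, and extend $\c$ by $0$ and $\y\V$ by $\y\bv$ in every triple.
\item Closing an epoch takes amortized time $O(dKq)$. This covers the head, step~\ref{step:shrink}, and the replacement of every triple by $(\x,\mathbf0,\x\V)$ for the new $\V$.
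\item Closing a phase or taking a snapshot takes $O(dq^2)$.
\end{compactitem}
\end{remark}

\subsection{Distributed COSH}
Suppose that $\A=[\A_1;\cdots;\A_\omega]$ is stored on $\omega$ machines. In the distributed algorithm DCOSH, machine $i$ runs CFD$(K,q,\delta/\omega)$ on $\A_i$, with $K$ and $q$ as in Algo.~\ref{alg:cosh}. It sends its final snapshot $(\P_i,\N_i)$, its row sum and its row count to a center. The center applies FD with parameter $q$ to $[\P_1;\cdots;\P_\omega]$ and to $[\N_1;\cdots;\N_\omega]$, obtaining $\P$ and $\N$. It then performs steps~\ref{step:G} to~\ref{step:W} of Algo.~\ref{alg:cosh} with the total row sum and $t=n$.

\subsection{Analysis}
The running time depends on the numerical range of the data through the following quantity.
\begin{definition}\label{def:kappa}
Let $\kappa=\|\A\|_F^2/\eta$, with $\eta$ as in step~\ref{step:start} of Algo.~\ref{alg:cfd}, and let $\kappa=1$ if $\mathrm{rank}(\A)<2K$. Put $\Lambda=\ln(2d\kappa/\delta)$.
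\end{definition}
If the entries are integers of magnitude at most $U$, then $\Lambda=O(\log(ndU/\delta))$. Indeed,
$1\leq\det(\S_0\S_0^T)\leq\sigma_1^{2K}(\S_0)\,\sigma_{K+1}^{2K}(\S_0)$, so $\eta\geq\sigma_{K+1}^2(\S_0)\geq\|\A\|_F^{-2}$ and $\kappa\leq(ndU^2)^2$.

We begin with the guarantee for the uncentered sketch.
\begin{lemma}[CFD]\label{lem:cfd}
Let $K\leq d$ and $2K\leq q=2^L=O(d)$. CFD uses $O(dq)$ memory, and the following holds with probability at least $1-\delta$. For every $t$, with $\Delta=\Delta_K(\A_{[t]})$, the snapshot at time $t$ satisfies
\begin{gather}
\|\A_{[t]}^T\A_{[t]}-\P^T\P+\N^T\N\|_2\leq233\Delta/q,\label{eq:cfd1}\\
\|\N\|_F^2\leq33\Delta,\qquad\|\P\Q\|_F^2\leq\|\A_{[t]}\Q\|_F^2+99\Delta\label{eq:cfd2}
\end{gather}
for all $\Q$ with orthonormal columns. The total time, excluding snapshots, is $O(K\nnz(\A)+n+dq^2L^2\Lambda^2)$.
\end{lemma}

Our main result follows from it. Here and below, constants may depend on $\epsilon$.
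\begin{theorem}[COSH]\label{thm:cosh}
Fix $\epsilon\in(0,1]$. For every $\A\in\R^{n\times d}$, $2\leq\ell<d$ and $0\leq k<\ell$, COSH makes one pass in $O(d\ell)$ memory. With probability at least $1-\delta$, it satisfies
\begin{equation}\label{eq:main}
\Big\|\overline{\A_{[t]}}^T\overline{\A_{[t]}}-\B_t^T\B_t\Big\|_2\leq\sigma_{\ell+1}^2\big(\overline{\A_{[t]}}\big)+\frac{\epsilon}{\ell}\Delta_k\big(\overline{\A_{[t]}}\big)\leq\frac{1+\epsilon}{\ell-k}\Delta_k\big(\overline{\A_{[t]}}\big)
\end{equation}
simultaneously for all $t\leq n$, and it processes the stream in time
\[
O\big((k+1)\nnz(\A)+n+d\ell^2\Lambda^2\log^2\ell\big).
\]
Each request for $\B_t$ and $\W$ takes a further $O(d\ell^2)$ time.
\end{theorem}

\begin{remark}
We compare Theorem~\ref{thm:cosh} with the results of Table~\ref{tab:compare}:
\begin{compactitem}
\item The case $k=0$ is the setting of~\cite[Theorem~1]{frosh}. The term $\Gamma$, the logarithmic factors in the error and the assumption on the blocks all disappear. The cost $\tO(nd+n\ell^2)$ becomes $O(\nnz(\A)+n)$.
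\item The additive term of~\cite{huang} drops by a factor of $\ell$ up to logarithms, and there is no $n\,\mathrm{poly}(k)$ term. For dense data with $n=\ell^2$ and constant $k$, the earlier bounds at the accuracy of FD are of order $nd\ell$, while ours is $\tO(nd)$.
\item No sketch with $\ell$ rows has error below $\sigma_{\ell+1}^2$. The quantity $\kappa$ affects neither the error nor the memory.
\end{compactitem}
\end{remark}

\begin{theorem}[DCOSH]\label{thm:dcosh}
For any partition of the rows, the following holds with probability at least $1-\delta$. The sketch of DCOSH satisfies Eq.~(\ref{eq:main}) with $t=n$. Machine $i$, holding $n_i$ rows, takes $O((k+1)\nnz(\A_i)+n_i+d\ell^2\Lambda_i^2\log^2\ell)$ time, where $\Lambda_i$ is defined from $\A_i$ and $\delta/\omega$. The center takes $O(\omega d\ell^2)$ time, and every machine uses $O(d\ell)$ memory.
\end{theorem}

Finally, we show that both terms of the cost are needed by methods that combine rows.
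\begin{definition}
A \emph{row program} starts from the rows of $\A$ and the zero vector. Each step forms $\alpha\x+\beta\y$ from two available vectors, and $\ell$ available vectors are output as $\B$. Its \emph{length} is the number of steps. The operands and coefficients may depend on $\A$ in any way, at no charge.
\end{definition}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\ell$ be sufficiently large and $0\leq k\leq\ell/2$. In each case below there is an $\A\in\R^{n\times d}$ with row mean zero for which every row program achieving $\|\A^T\A-\B^T\B\|_2\leq2\Delta_k(\A)/(\ell-k)$ has the stated length:
\begin{compactenum}[(a)]
\item $\Omega(\ell^2/\log\ell)$, if $n,d\geq150\ell\ln\ell$. Here $\A$ has only $O(\ell\log\ell)$ nonzero rows.
\item $\Omega(nk/\log n)$, if $k\geq1$ and $d\geq n\geq150\ell\ln n$.
\end{compactenum}
\end{theorem}

\begin{remark}
The scope of Theorem~\ref{thm:lower} is as follows:
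\begin{compactitem}
\item Orthogonalizing or shrinking $m$ rows takes $O(m^2)$ steps. Thus every run of OSH, FROSH or COSH is a row program, and that of COSH has length $O((k+1)n)+\tO(\ell^2)$.
\item A step on dense vectors costs $\Theta(d)$, and the theorem is unchanged by a rotation of $\R^d$, so the hard rows may be taken dense. Part (a) applies even when $k=0$ and $\nnz(\A)=\tO(d\ell)$.
\item The theorem is not a bound on general computation. In particular, it does not cover Strassen-type multiplication.
\end{compactitem}
\end{remark}

\section{Theoretical Proof}\label{sec:proof}
\subsection{Preliminaries}
We use three published results. The first is the guarantee of FD.
\begin{theorem}[\cite{liberty,glpw}]\label{thm:fd}
FD with parameter $q$ is deterministic, uses $O(dq)$ memory, and takes $O(dq)$ amortized and $O(dq^2)$ worst-case time per row. After receiving the rows of $\X$, it holds a matrix $\P$ of at most $2q$ rows with
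$\mathbf0\preceq\X^T\X-\P^T\P\preceq\frac{\Delta_j(\X)}{q-j}\I$ for all $0\leq j<q$.
\end{theorem}

The second is the matrix Freedman inequality, which we also apply with $d=1$.
\begin{theorem}[\cite{tropp}]\label{thm:freedman}
Let $\bE_1,\bE_2,\ldots$ be symmetric $d\times d$ martingale differences with $\|\bE_i\|_2\leq R$, and let $\E_{i-1}$ denote expectation given the past. For $x,v>0$,
\[
\Pr\Big(\exists u:\ \lambda_{\max}\Big(\sum_{i\leq u}\bE_i\Big)\geq x\ \text{ and }\ \Big\|\sum_{i\leq u}\E_{i-1}\bE_i^2\Big\|_2\leq v\Big)\leq d\exp\Big(\frac{-x^2/2}{v+Rx/3}\Big).
\]
\end{theorem}

The third is a form of Warren's bound on sign patterns.
\begin{theorem}[{\cite{warren}, \cite[Theorem~6.2.1]{matousek}}]\label{thm:warren}
If $u\geq v\geq2$, then $u$ real polynomials of degree at most $D$ in $v$ variables take at most $(50Du/v)^v$ sign patterns in $\{-1,0,1\}^u$.
\end{theorem}

We also use the variational formula
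\begin{equation}\label{eq:var}
\Delta_K(\X)=\min\{\|\X\Q\|_F^2:\ \Q\in\R^{d\times(d-K)},\ \Q^T\Q=\I\}.
\end{equation}
It shows that tails are \emph{superadditive}: $\sum_j\Delta_K(\X_j)\leq\Delta_K(\X)$ whenever the $\X_j$ are disjoint sets of rows of $\X$.

\subsection{Proof of Lemma~\ref{lem:cfd}}
We first analyze the cascade and the tracker within one phase, with the parameters of Eq.~(\ref{eq:param}). Note that $\gamma\geq3$ and $Kg^2\leq e^\gamma$.

\begin{lemma}[Cascade]\label{lem:cascade}
Push the rows of a fixed matrix $\bR$ with $\|\bR\|_F^2\leq T$ into an empty cascade. Let $\C_t$ consist of all emitted and all buffered rows after $t$ input rows. With probability at least $1-(2d+L+1)e^{-\gamma}$:
\begin{compactenum}[(a)]
\item for all $t$, $\|\bR_{[t]}^T\bR_{[t]}-\C_t^T\C_t\|_2\leq T/q$ and $\|\C_t\|_F^2\leq2T$;
\item for $1\leq h\leq L+1$, at most $4s/2^h$ rows are pushed to level $h$.
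\end{compactenum}
\end{lemma}
\begin{proof}
Number the coins of Algo.~\ref{alg:push} in the order in which they are tossed. Coin $i$ has a level $h_i$, a row $\z_i$ and a probability $p_i$, all determined by the earlier coins. Let $\xi_i\in\{0,1\}$ be its outcome, and put
\[
\bE_i=(\xi_i/p_i-1)\z_i^T\z_i,
\]
with $\bE_i=\mathbf0$ after the last coin. These are martingale differences. Multiplication by $\U^T$ preserves $\Z_h^T\Z_h$, so $\C_t^T\C_t-\bR_{[t]}^T\bR_{[t]}$ is the sum of the $\bE_i$ over the coins tossed up to time $t$.

If $p_i=1$, then $\bE_i=\mathbf0$. Otherwise $\|\z_i\|^2=p_i\tau_{h_i}$. In both cases,
\begin{equation}\label{eq:incr}
\|\bE_i\|_2=|\Tr\bE_i|\leq q\tau_0,\qquad
\E_{i-1}\bE_i^2=v_i\frac{\z_i^T\z_i}{\|\z_i\|^2},\qquad \E_{i-1}(\Tr\bE_i)^2=v_i,
\end{equation}
where $v_i=p_i(1-p_i)\tau_{h_i}^2\leq\min\{\tau_{h_i}\|\z_i\|^2,\ \tau_{h_i}^2/4\}$.

{\bf Bounding the masses.} For $h\geq1$, let $w_h(u)$ be the mass pushed to level $h$ by the first $u$ coins, and let $w_0(u)=\|\bR\|_F^2$. A flush preserves mass and uses only rows that arrived before its first coin. Hence
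\begin{equation}\label{eq:conserve}
\sum_{i\leq u,\,h_i=h}\|\z_i\|^2\leq w_h(u-1)\leq w_h(u).
\end{equation}
Let $\phi_h(u)=\sum_{i\leq u,\,h_i\leq h}\Tr\bE_i$. Since $w_{h+1}(u)=\sum_{i\leq u,\,h_i=h}(\|\z_i\|^2+\Tr\bE_i)$, induction on $h$ gives
\[
w_{h+1}(u)\leq T+\phi_h(u).
\]
Let $\nu$ be the first $u$ at which some $\phi_h(u)$ exceeds $T$. For $u\leq\nu$ we have $w_h(u-1)\leq2T$ at every level. Thus Eq.~(\ref{eq:conserve}) yields $\sum_{i\leq u}v_i\leq2T\sum_{h\leq L}\tau_h\leq4Tq\tau_0$. Applying Theorem~\ref{thm:freedman} to each $\phi_h$, and using $s/q\geq10\gamma$, we get
\[
\Pr(\nu<\infty)\leq(L+1)\exp\Big(-\frac{3s}{26q}\Big)\leq(L+1)e^{-\gamma}.
\]
Suppose that $\nu=\infty$. Then $\|\C_t\|_F^2\leq T+\max_u\phi_L(u)\leq2T$. Every row pushed to level $h\geq1$ has squared norm at least $\tau_{h-1}$, so there are at most $2T/\tau_{h-1}=4s/2^h$ of them. This proves (b).

{\bf Bounding the variance.} We continue to suppose that $\nu=\infty$. Level $0$ contributes at most $T\tau_0$ to $\|\sum_i\E_{i-1}\bE_i^2\|_2$. The rows of one flush are orthogonal, so by Eq.~(\ref{eq:incr}) an entire flush at level $h\geq1$ contributes at most $\tau_h^2/4$. There are at most $2T/(2^h\tau_{h-1})$ such flushes, and
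\[
\frac{2T}{2^h\tau_{h-1}}\cdot\frac{\tau_h^2}{4}=T\tau_0.
\]
The total is at most $v=(L+1)T\tau_0$. Apply Theorem~\ref{thm:freedman} to $\pm\bE_i$ with this $v$, $x=T/q$ and $R=q\tau_0$. The probability that $\nu=\infty$ and some partial sum has norm above $T/q$ is at most
\[
2d\exp\Big(-\frac{s}{2q^2(L+4/3)}\Big)\leq2de^{-\gamma}.
\]
Together with the bound on $\Pr(\nu<\infty)$, this proves the lemma.
\end{proof}

\begin{lemma}[Tracker]\label{lem:tracker}
Run one phase on the rows of a fixed matrix $\X$ with $\|\X\|_F^2\leq g^2T$, until the phase is full or $\X$ is exhausted. Let $\X'$ consist of the rows consumed. The residuals always have total mass at most $T$. With probability at least $1-3e^{-\gamma}$:
\begin{compactenum}[(a)]
\item at most $2J$ rows are selected;
\item if the phase becomes full, then $\Delta_K(\X')>T/16$.
\end{compactenum}
\end{lemma}
\begin{proof}
A selected row has residual zero. Any other row has $p<1$, so its residual has squared norm $\rho=p\lambda$. As $\pi\leq J+1$ throughout, the residual mass is at most $\lambda(J+1)=T$.

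Let $m$ count the selections so far. Since $1+p\leq e^p$, the process $2^me^{-\pi}$ is a supermartingale. By Markov's inequality, with probability at least $1-e^{-\gamma}$ the final count satisfies $m\leq(J+1+\gamma)/\ln2\leq2J$. This proves (a).

For (b), let $\X^*$ be the longest prefix of $\X$ with $\Delta_K(\X^*)\leq T/16$. Let $\Q$ attain the minimum in Eq.~(\ref{eq:var}) for $\X^*$, and complete it to an orthogonal matrix $[\Q_0,\Q]$. These choices do not depend on the coins. For $\M=\I+\S^T\S$, define
\[
\Phi=\ln\det\M,\qquad\Psi=\ln\det(\Q^T\M\Q),\qquad F=\Phi-2\Psi.
\]
By the Schur complement formula,
\[
D(\M):=\Phi-\Psi=-\ln\det(\Q_0^T\M^{-1}\Q_0).
\]
The function $D$ is monotone in the order $\preceq$, and $D(\theta\M)=D(\M)+K\ln\theta$. Since $\Psi\geq0$, we have
\begin{equation}\label{eq:Fupper}
F\leq D(\M)\leq K\ln\|\M\|_2.
\end{equation}

{\bf Shrinking does not decrease $F$.} Let $\theta=1+\sigma_{2K}^2$. Step~\ref{step:shrink} keeps the eigenvectors of $\M$ and replaces each eigenvalue $y$ by $\max\{1,y/\theta\}$. No eigenvalue grows, and the largest $2K$ are divided by $\theta$, so $\Phi$ drops by at least $2K\ln\theta$. The new matrix dominates $\M/\theta$, so $D$ drops by at most $K\ln\theta$. Hence $F=2D-\Phi$ does not decrease.

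{\bf The effect of a selection.} Suppose that $\b=\a/\sqrt{p\lambda}$ is appended to $\S$. We have $\M^{-1}\succeq\I-\V\V^T$ and $p\lambda\leq\rho$. By the matrix determinant lemma, $\Phi$ grows by
\[
\ln(1+\b\M^{-1}\b^T)\geq\ln\big(1+\rho/(p\lambda)\big)\geq\ln2.
\]
Since $\Q^T\M\Q\succeq\I$, the same lemma shows that $\Psi$ grows by at most $\ln(1+\|\a\Q\|^2/(p\lambda))$. Let $F'$ be the value of $F$ after row $\a$ has been processed. Conditionally on the past,
\[
\E\,e^{-(F'-F)/2}\leq1-p+\frac{p}{\sqrt2}\Big(1+\frac{\|\a\Q\|^2}{p\lambda}\Big)\leq\exp\Big(-\frac p4+\frac{\|\a\Q\|^2}{\lambda}\Big).
\]
The final bound also holds when $p=0$. Therefore
\[
\exp\Big(\frac{\pi_t}{4}-\frac{F_t}{2}-\frac{\|\X_{[t]}\Q\|_F^2}{\lambda}\Big)
\]
is a supermartingale starting at $1$, where the subscript $t$ denotes the value after $t$ rows.

{\bf Stopping.} Stop when the phase is full or $\X^*$ is exhausted, whichever happens first. By Markov's inequality, with probability at least $1-e^{-\gamma}$ the stopped values satisfy
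\begin{equation}\label{eq:stopped}
\frac\pi4\leq\frac F2+\frac{J+1}{16}+\gamma.
\end{equation}
The norm $\|\M\|_2$ is at most one plus the mass of all appended rows $\b$. This mass has expectation at most $\|\X\|_F^2/\lambda\leq g^2(J+1)$. Hence, with probability at least $1-e^{-\gamma}$,
\[
\|\M\|_2\leq e^\gamma g^2(J+2)\leq e^\gamma Kg^2(32\gamma+2)\leq e^{4\gamma}.
\]
On both events, Eqs.~(\ref{eq:Fupper}) and~(\ref{eq:stopped}) give $\pi/4\leq2K\gamma+J/8+\gamma\leq7K\gamma<J/4$. The phase thus does not become full within $\X^*$. Every longer prefix has tail above $T/16$, which proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cfd}]
{\bf The good event.} The phases of range $g$ have budgets $T=2^j\eta/g$ for $j=0,1,\ldots$, and their rows have total mass at most $g\eta\leq g^2T$. A full phase satisfies $T/2\leq\lambda\pi\leq\sum\rho\leq g\eta$, so that $2^j\leq2g^2$. Hence there are at most $2\log_2g+3\leq3g$ phases of range $g$.

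The times at which $g$ changes depend only on $\A$. Given the history before a phase, the rows available to it are therefore fixed, and Lemma~\ref{lem:tracker} applies. The residuals and the phase boundaries do not depend on the coins of the cascade. Lemma~\ref{lem:cascade} thus applies after conditioning on all coins of the tracker. A phase violates one of the two lemmas with probability at most
\[
(2d+L+4)e^{-\gamma}\leq4dqe^{-\gamma}=\delta/(3g^2).
\]
The sum of $1/g$ over $g=2,4,16,256,\ldots$ is less than $1$. So, with probability at least $1-\delta$, both lemmas hold in every phase. We assume this from now on.

{\bf The budgets.} Fix $t$, and let $T_*$ be the sum of the budgets of all phases opened by time $t$. Each budget is either a value $\eta/g$ from step~\ref{step:reset}, used once for each $g$, or twice the budget of the preceding full phase. If any phase has been opened, then $\S_0$ is a submatrix of $\A_{[t]}$ and $\eta\leq\Delta$. Lemma~\ref{lem:tracker}(b) and superadditivity give
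\begin{equation}\label{eq:budget}
T_*\leq\eta+2\cdot16\Delta\leq33\Delta.
\end{equation}
If no phase has been opened, then $T_*=0\leq33\Delta$.

{\bf The error.} Consider the copy of the state from which the snapshot is taken. Let $\X_+$ and $\X_-$ consist of all rows inserted into $\P$ and into $\N$. For phase $j$, let $\bR_j$ be its residuals, and let $\C_j$ be its emitted and finally buffered rows. With $\sum\bH$ denoting the sum of all heads, the construction gives
\begin{equation}\label{eq:decomp}
\A_{[t]}^T\A_{[t]}=\sum\bH+\sum_j\bR_j^T\bR_j,\qquad
\X_+^T\X_+-\X_-^T\X_-=\sum\bH+\sum_j\C_j^T\C_j.
\end{equation}
By Lemma~\ref{lem:cascade}(a), these two matrices differ in norm by at most $T_*/q\leq33\Delta/q$.

A head satisfies $-\bH\preceq\sum\e^T\e$, the sum being over its epoch. Taking the trace on the negative eigenspace of $\bH$ shows that the epoch inserts mass at most $\sum\|\e\|^2$ into $\N$. Hence $\|\X_-\|_F^2\leq T_*\leq33\Delta$. Next, Eq.~(\ref{eq:decomp}) implies
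\[
\X_+^T\X_+\preceq\A_{[t]}^T\A_{[t]}+\X_-^T\X_-+\sum_j\C_j^T\C_j,
\]
and so $\|\X_+\Q\|_F^2\leq\|\A_{[t]}\Q\|_F^2+T_*+2T_*\leq\|\A_{[t]}\Q\|_F^2+99\Delta$. Because $\P^T\P\preceq\X_+^T\X_+$ and $\N^T\N\preceq\X_-^T\X_-$, this proves Eq.~(\ref{eq:cfd2}).

It also gives $\Delta_K(\X_+)\leq100\Delta$. Since $q-K\geq q/2$, Theorem~\ref{thm:fd} yields
\[
\mathbf0\preceq\X_+^T\X_+-\P^T\P\preceq\frac{200\Delta}{q}\I,\qquad
\mathbf0\preceq\X_-^T\X_--\N^T\N\preceq\frac{33\Delta}{q}\I.
\]
The difference of these two positive semi-definite errors has norm at most $200\Delta/q$. Adding the $33\Delta/q$ obtained from Eq.~(\ref{eq:decomp}) proves Eq.~(\ref{eq:cfd1}).

{\bf The cost.} Computing norms and products $\a\V$, updating $\Y$ and tossing the coins of the tracker and of level $0$ take $O(K\nnz(\A)+n)$ time in all. The rest of the initial epoch takes $O(dq^2)$. For the rest of a phase we use Remark~\ref{rem:cost}:
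\begin{compactitem}
\item By Lemma~\ref{lem:cascade}(b), each level $1\leq h\leq L$ stores at most $4s/2^h$ rows and is flushed at most $4s/4^h$ times. It costs $O(ds)$.
\item At most $2s/q$ rows are emitted, at a total cost of $O(ds)$.
\item There are at most $2J$ selections. Each execution of step~\ref{step:shrink} requires at least $2K$ new ones, so there are at most $1+J/K$ epochs. Selections and epochs cost $O(dqJ)=O(dq^2\gamma)$.
\end{compactitem}
A phase, including its closing, thus costs $O(dq^2L^2\gamma)$. Every range satisfies $g\leq\max\{2,\kappa^2\}$, so $\gamma=O(\Lambda)$. The number of phases is at most $\sum_g(2\log_2g+3)=O(1+\log\kappa)=O(\Lambda)$. This proves the time bound, and the memory bound is in Remark~\ref{rem:cost}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cosh}}
\begin{proof}
Assume the event of Lemma~\ref{lem:cfd}. Fix $t$, and write $\X=\A_{[t]}$. The matrix $\X-\overline{\X}$ has rank at most one, so $\Delta_K(\X)\leq\Delta_k(\overline{\X})$. Moreover, $\overline{\X}^T\overline{\X}=\X^T\X-\u^T\u/t$. By Eq.~(\ref{eq:cfd1}) and the choice of $q$,
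\begin{equation}\label{eq:zeta}
\|\overline{\X}^T\overline{\X}-\widehat{\G}\|_2\leq\frac{450\Delta_K(\X)}{q}\leq\zeta:=\frac{\epsilon\,\Delta_k(\overline{\X})}{2\ell}.
\end{equation}
By Weyl's inequality, all eigenvalues of $\widehat{\G}$ are at least $-\zeta$, and its $(\ell+1)$-th largest eigenvalue is at most $\sigma_{\ell+1}^2(\overline{\X})+\zeta$. Hence $\|\widehat{\G}-\B_t^T\B_t\|_2\leq\sigma_{\ell+1}^2(\overline{\X})+\zeta$. The triangle inequality gives the first bound of Eq.~(\ref{eq:main}), and the second follows from $(\ell-k)\sigma_{\ell+1}^2\leq\Delta_k$. The costs are those of Lemma~\ref{lem:cfd} with $q=O(\ell)$, plus $O(\nnz(\A)+d)$ for maintaining $\u$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dcosh}}
\begin{proof}
With probability at least $1-\delta$, Lemma~\ref{lem:cfd} holds on all machines. Let $\Delta=\Delta_K(\A)$, so that $\sum_i\Delta_K(\A_i)\leq\Delta$. Summing Eq.~(\ref{eq:cfd1}) gives
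\[
\Big\|\A^T\A-\sum_i(\P_i^T\P_i-\N_i^T\N_i)\Big\|_2\leq233\Delta/q.
\]
Now sum Eq.~(\ref{eq:cfd2}), taking for $\Q$ the minimizer in Eq.~(\ref{eq:var}) for $\A$. We obtain $\Delta_K([\P_1;\cdots;\P_\omega])\leq100\Delta$ and $\sum_i\|\N_i\|_F^2\leq33\Delta$. As in the proof of Lemma~\ref{lem:cfd}, the two runs of FD at the center add at most $200\Delta/q$ to the error. The total is at most $433\Delta/q$. Hence Eq.~(\ref{eq:zeta}) holds with $\X=\A$, and Eq.~(\ref{eq:main}) follows as before. The center handles $O(\omega q)$ rows one at a time, each in amortized time $O(dq)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
As in Huang's reduction~\cite{huang}, we place a heavy block of columns next to a light one and examine the off-diagonal block of the covariance. We then count sign patterns. For $\X\in\{\pm1\}^{m\times b}$ and $w>0$, let $\A_0=[w\X,\I_m]$. Let $\A$ be $[\A_0;-\A_0]/\sqrt2$, padded with zeros to size $n\times d$. Its row mean is zero, and its covariance is $\A_0^T\A_0$ up to the padding. We write $u=mb$ and choose
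\begin{align*}
\text{(a)}\quad&m=\lceil72\ell\ln\ell\rceil,&&b=\lfloor\ell^2/(1024m)\rfloor,&&w=b^{-1/2};\\
\text{(b)}\quad&m=\lfloor n/2\rfloor,&&b=k,&&w=16\sqrt m.
\end{align*}
For large $\ell$, both choices satisfy $2m\leq n$, $m+b\leq d$, $u\geq200$ and $m\geq36\ell\ln u$. In case (a), we also have $\ell^2/2048\leq u\leq\ell^2/1024$. It suffices to show that some $\X$ requires more than $G=\lfloor u/(36\ln u)\rfloor$ steps.

{\bf An accurate sketch nearly determines $\X$.} Ignoring the zero columns, the output of a row program is $\B=\Z\A_0$ for some $\Z\in\R^{\ell\times m}$. The lower left block of $\A_0^T\A_0-\B^T\B$ is $w(\X-\Z^T\Z\X)$, which has $b$ columns. Since $k\leq\ell/2$, the assumed accuracy implies
\[
\|\X-\Z^T\Z\X\|_F^2\leq b\Big(\frac{4\Delta_k(\A)}{\ell w}\Big)^2.
\]
In case (a), $\Delta_k(\A)\leq\|\A_0\|_F^2=2m$, so the right side is at most $64u^2/\ell^2\leq u/16$. In case (b), $\Delta_k(\A)\leq\|\I_m\|_F^2=m$, and it is again at most $u/16$. An entry of $\Z^T\Z\X$ that is zero or has the wrong sign contributes at least $1$ to the left side. Thus the sign pattern of $\Z^T\Z\X$ differs from $\X$ in at most $u/16$ positions.

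{\bf Short programs produce few patterns.} Suppose that every $\X$ has an accurate program of length at most $G$, and pad these programs to length exactly $G$. There are $2m+1$ distinct starting vectors. The operands and outputs can therefore be chosen in at most $(2m+1+G)^{2G+\ell}$ ways. Once they are fixed, the entries of $\Z$ are polynomials of degree at most $G$ in the $2G$ coefficients, and these polynomials do not depend on $\X$.

Replace $\Z\X$ by a matrix $\Y$ of $\ell b$ free variables. The $u$ entries of $\Z^T\Y$ are then polynomials of degree at most $G+1\leq u$ in
\[
v=2G+\ell b\leq\frac{u}{12\ln u}
\]
variables. By Theorem~\ref{thm:warren}, all programs together yield at most
\[
(4u)^v(50u^2)^v\leq u^{4v}\leq e^{u/3}
\]
sign patterns. The binary entropy of $1/16$ is below $0.34$, so at most $2^{0.34u}$ sign matrices differ from a given pattern in at most $u/16$ positions. Since $e^{u/3}2^{0.34u}<2^u$, some $\X$ is not covered, which is a contradiction.
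\end{proof}

\section{Conclusions}\label{sec:conclusion}
We have shown that the sketch behind online sketching hashing can be maintained with the memory of FD, and with its rank-$k$ accuracy up to a factor $1+\epsilon$, in $O((k+1)\nnz(\A)+n)+\tO(d\ell^2)$ time. The guarantee covers arbitrary streams and arbitrary partitions of the data, and the number of row operations is optimal up to logarithmic factors in the ranges of Theorem~\ref{thm:lower}. The results are theoretical: we have not optimized the constants, and we report no experiments. It remains open whether the logarithmic factors in the additive term can be removed, and what the true additive cost is when fast matrix multiplication is allowed.

\end{document}
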